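# A Sampling Theorem for Stationary Bilevel Signals and Positive Streams of Diracs at Exactly the Rate of Innovation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider stationary ergodic bilevel signals and streams of positive Diracs, with finite mean and a finite mean number of events per unit of time. The events may cluster arbitrarily. The signals are sampled uniformly through a smooth lowpass kernel. Above the rate of innovation, the samples almost surely determine the signal among all signals obeying the same amplitude constraint, and below it they do not. We settle the case of equality: the signal is determined if and only if an explicit series over its events diverges. The series diverges for every process that is not number rigid, and one additional complex sample always suffices. For stationary ergodic streams of unit Diracs, sampling at the rate of innovation loses at most two real parameters on the whole line, and none for the Poisson process.

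## 1. INTRODUCTION

For bandlimited signals of finite energy, the sampling theorem holds at the Nyquist rate itself. Vetterli, Marziliano and Blu [1, 2] extended uniform sampling to signals with a finite rate of innovation $\rho$. They recover $K$ Diracs per period from $2K+1$ samples, one more than critical sampling would use. Their first example is the Poisson process, but their theorems for Diracs and bilevel signals require periodicity, finite length, or a bound on the number of events per interval. Later schemes for long signals also use such a bound [3, 4, 5].

In this paper only the average number of events is controlled. The samples are

$$y[n]=\langle x(t),\varphi(t-nT)\rangle,\qquad n\in\mathbb Z,\tag{1}$$

where $\varphi$ is a real Schwartz function whose spectrum is nonzero exactly on $(-\pi/T,\pi/T)$. Our question is: which stationary signals are determined by these samples when $T$ equals $1/\rho$?

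The answer uses the entire function $F$ whose zeros are the event times, the analogue of the annihilating filter of [1]. For a stationary ergodic bilevel signal, the necessary and sufficient condition is, almost surely,

$$\sum_{\lambda:\,F(\lambda)=0}\frac1{(1+\lambda^2)\,|F'(\lambda)|}=\infty.\tag{2}$$

A random telegraph signal satisfies (2), while a square wave with small independent jitter does not.

For bilevel signals and positive streams, the cases $T\ne1/\rho$ are essentially consequences of the theory of highpass signals and spectral gaps [6, 7, 8, 9]. Density theorems do not decide equality. Integrated bounds on sign changes [10, Appendix II], [11] reach it when the event count falls far enough below its mean infinitely often, as Poisson counts do. They give no criterion, and for unit Diracs they need twice the rate of innovation. The linear problem of completeness at critical density is studied in [12, 13].

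Series like (2) go back to Hamburger's work on the moment problem, where in general one must also test subsets of the support [14]. Our main point is that, under stationarity, a single series decides. The exponential transforms that we use are classical [15, 16].

After the definitions, we prove a Liouville theorem for stationary signals, apply it to Herglotz functions, and derive three sampling theorems. Each statement follows the argument that proves it.

## 2. DEFINITIONS

Throughout, $x$ is a stationary ergodic random signal with a locally finite set $\Lambda$ of events, and $0<\mu=\mathbb E\,\#(\Lambda\cap[0,1))<\infty$.

**Definition 1** We consider three classes, each with its set of *candidates*.

| Class | Signal | $\rho$ | Candidates |
|---|---|---|---|
| Positive stream | $\sum a_\lambda\delta_\lambda$, with $a_\lambda>0$ and $\mathbb E\,x([0,1])<\infty$ | $2\mu$ | positive tempered measures |
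| Bilevel signal | values $0,1$, with transitions $\Lambda$ | $\mu$ | measurable functions into $[0,1]$ |
| Unit stream | $\sum\delta_\lambda$ | $\mu$ | tempered sums of unit Diracs, repetitions allowed |

A realization is *determined* if no other candidate has the same samples. Candidates need not be stationary or typical.

**Example 1** Poisson events give a Poisson process of unit Diracs, a compound Poisson stream with i.i.d. positive weights, and a random telegraph signal.

**Definition 2** The *locator* of $\Lambda$ is $F(z)=\lim_{r\to\infty}\prod_{|\lambda|<r}(1-z/\lambda)$, with a factor $z$ if $0\in\Lambda$.

Write $z=u+iv$. Almost surely, $\Lambda$ has density $\mu$ on each half-line. The sums $\sum_{0<|\lambda|<r}1/\lambda$ converge almost surely, by the convergence of the ergodic Hilbert transform [17] of the integrable variable $\#(\Lambda\cap[0,1))$. Hence $F$ is entire, and the theorem on regularly distributed zeros [10, Ch. II] gives

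$$\log|F(z)|\le\pi\mu|v|+o(|z|),\qquad \log|F(iv)|=\pi\mu|v|+o(|v|).\tag{3}$$

Also, $|F(u+iv)|$ increases with $|v|$.

An object built measurably from $x$ is *covariant* if translating $x$ translates it, up to a nonzero constant factor. The locator is covariant, and so is

$$M(z)=|F(z^*)|\,e^{-\pi\mu\operatorname{Im}z^*},\qquad z^*=u+i\max(|v|,1).\tag{4}$$

By (3), $\log M(z)\le o(|z|)$.

We write $f\lesssim g$ if $|f(z)|\le C(1+|z|+1/|v|)^n g(z)$ for some $C,n$. We put

$$p_z(t)=\frac{v}{(t-u)^2+v^2},\qquad P\nu(z)=\int p_z\,d\nu,\qquad Q(t,z)=\frac1{t-z}-\frac t{1+t^2}.$$

A *Herglotz function* $E$ is analytic for $v>0$ with $\operatorname{Im}E\ge0$. We use the following standard facts:

- $E=\alpha+\beta z+\int Q(t,z)\,d\nu(t)$, with $\alpha$ real, $\beta\ge0$, $\nu\ge0$ and $\int d\nu/(1+t^2)<\infty$.
- $\nu(\{t\})=\lim_{v\to0}(-iv)E(t+iv)$.
- $|E(z)|\le C|E(i)|(1+|z|^2)/v$, with $C$ absolute.
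- If $E\not\equiv0$, then $E$ has no zeros for $v>0$, and $-1/E$ is Herglotz.

## 3. HIGHPASS SIGNALS AND STATIONARITY

### 3.1. Signals with the Same Samples

Say that $\sigma$ has *gap* $\Omega$ if $\hat\sigma(\omega)=\int e^{-i\omega t}d\sigma$ vanishes on $(-\Omega,\Omega)$. Let $x,\tilde x$ be positive tempered measures with $Px$ finite. Put $\sigma=\tilde x-x$ and $\Omega=\pi/T$.

Let $\psi$ be a Schwartz function with compact spectrum in $(-\Omega,\Omega)$. Expanding $\hat\psi/\hat\varphi$ in a Fourier series writes $\psi$ as a rapidly convergent sum of the shifts $\varphi(t-nT)$. Conversely, each shift is a Schwartz limit of such functions $\psi$, because $\hat\varphi$ is flat at $\pm\Omega$. So the samples agree exactly when $\sigma$ has gap $\Omega$.

Equal sinc samples, defined as symmetric limits, also force the gap. Take $T=1$ and $q(t)=\prod_{j=1}^d(t-j)$, with $d$ large. The cardinal series of $q\psi$ gives

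$$\psi(t)=\sum_{n\notin[1,d]}q(n)\psi(n)\,\frac{\operatorname{sinc}(t-n)}{q(t)}.$$

By partial fractions, each quotient is a finite combination of integer shifts of sinc. It is also $O((1+|t|)^{-d})$, uniformly in $n$. Hence $\langle\sigma,\psi\rangle=0$.

For $\sigma$ with gap $\Omega$ and $v>0$, define

$$\mathcal C\sigma(z)=\langle\sigma,k_z\rangle,\qquad k_z(t)=i\int\chi(\omega)e^{i\omega(z-t)}d\omega,\tag{5}$$

where $\chi$ is real and smooth, vanishes for $\omega\le0$, and equals 1 near $[\Omega,\infty)$. The function $\mathcal C\sigma$ is analytic and does not depend on $\chi$.

Choose $\psi\ge0$, $\psi\ne0$, as above. For $v\ge1$, the functions $p_z*\psi$ and $p_z$ are comparable, with constants independent of $z$. Since $x$ and $\tilde x$ agree on all shifts of $\psi$, we get $P\tilde x(z)\le C\,Px(z)$.

Still for $v\ge1$, take $\chi(\omega)=\chi_0(v(\omega-\Omega))$, where $\chi_0$ vanishes below $-\Omega$ and equals 1 above $-\Omega/2$. Then

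$$k_z(t)=ie^{i\Omega(z-t)}v^{-1}h((u-t)/v)$$

for a fixed Schwartz function $h$, so $|k_z|\le Ce^{-\Omega v}p_z$.

Finally, for any $v>0$, the function $p_z-\operatorname{Im}k_z$ is $O(t^{-2})$ and has compact spectrum in $(-\Omega,\Omega)$. It equals its convolution with a suitable $\psi$, so $\sigma$ annihilates it. We obtain

**Lemma 1** *The measures $x$ and $\tilde x$ have the same samples if and only if $\sigma$ has gap $\Omega=\pi/T$. In that case $\operatorname{Im}\mathcal C\sigma=P\tilde x-Px$, and*

$$|\mathcal C\sigma(z)|\le C_\Omega\,e^{-\Omega v}Px(z),\qquad v\ge1.\tag{6}$$

The Paley–Wiener–Schwartz theorem supplies a converse. If $D$ is analytic for $v>0$, then

$$D\lesssim e^{-\Omega v}\quad\Longrightarrow\quad \sigma=\pi^{-1}\operatorname{Im}D(\cdot+i0)\ \text{ has gap }\Omega,\ \text{ and }D=\mathcal C\sigma.\tag{7}$$

### 3.2. A Liouville Theorem

Let $W>0$ be a continuous covariant function on $\mathbb C$ with $\log W(z)\le o(|z|)$. Consider

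$$U(z)=\sup\{|H(z)|:\ H\text{ entire},\ |H|\le W\}.$$

The family is normal, so $U$ is continuous, and it is covariant. Its values are measurable for the completed law of $x$, because $\{U(z)>c\}$ is the projection of a Borel set of pairs $(x,H)$.

Either $U\equiv0$ or $\log U$ is subharmonic. Let $\nu$ be its Riesz measure, with $\nu=0$ in the first case. Constant factors in $U$ do not affect $\nu$, so $\nu$ is stationary under real translations. Since $U\le W$, Jensen's formula gives $\nu(|z|\le r)=o(r)$.

For fixed $L$, the stationary nonnegative sequence $X_k=\nu([k,k+1)\times[-L,L])$ therefore has averages tending to zero. Bounded convergence gives $\mathbb E\min(X_0,1)=0$. Hence $\nu=0$ almost surely. A harmonic function bounded above by $o(|z|)$ is constant, so $U$ is constant. Every $H$ in the family is then bounded, hence constant.

Now let $H$ be entire with $H\lesssim W$. Averaging $\log|H|$ over unit discs gives

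$$|H(z)|\le C(1+|z|)^n\,W_1(z),\qquad W_1(z)=\max_{|\zeta|\le1}W(z+\zeta),$$

and $W_1$ satisfies the same hypotheses as $W$. If $H$ has at least $n$ zeros, dividing out $n$ of them leaves a function bounded by a multiple of $W_1$, hence a constant. Otherwise $H$ has zero exponential type and finitely many zeros. In both cases $H$ is a polynomial.

Lastly, suppose that positive covariant weights on $\Lambda$ have a finite sum. Normalizing them gives a probability measure that translates with $x$. Its expected mass in $[k,k+1)$ is independent of $k$ and summable in $k$, so this event has probability zero. Thus we have

**Lemma 2** *For $W$ as above, almost surely every entire $H$ with $|H|\le CW$ is constant, and every entire $H\lesssim W$ is a polynomial. Positive covariant weights on $\Lambda$ almost surely have an infinite sum.*

### 3.3. Highpass Streams Supported on the Events

Call an interval $I$ *$d$-sparse* for a set $\Gamma$ if $\#(\Gamma\cap I)\le d|I|$. We use the gap theorem of [9] in the following form. Suppose that $\Gamma$ is separated and that every disjoint family of $d$-sparse intervals satisfies

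$$\sum|I|^2/(1+\operatorname{dist}(0,I)^2)<\infty.\tag{8}$$

This condition gives $\Gamma$ interior Beurling–Malliavin density at least $d$. Then, for each $b<\pi d$, the set $\Gamma$ carries a nonzero finite measure with gap $b$.

Let $w_\lambda=w(x(\cdot+\lambda))>0$ be measurable marks, and fix $b<\pi\mu$. Let $\Gamma$ consist of the events that have $w_\lambda\ge\eta$ and lie at distance at least $\eta$ from all other events. For small $\eta$, the density of $\Gamma$ exceeds some $d>b/\pi$.

By the ergodic theorem, every $d$-sparse interval either lies in a fixed bounded set or has $|I|\le\operatorname{dist}(0,I)$. Let $\ell(t)$ be the supremum of the lengths of the $d$-sparse intervals containing $t$. It is stationary, and $\ell(t)\le|t|$ for large $|t|$. Up to a finite term, (8) is therefore at most

$$4\int\ell(t)\,\mathbf 1_{\{\ell(t)\le|t|\}}\,t^{-2}dt,$$

whose expectation is at most 8.

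We obtain a measure on $\Gamma$ with gap larger than $b$. Multiply it by a Schwartz function with narrow spectrum that does not vanish at one of its atoms, and take a nonzero real or imaginary part. This gives

**Lemma 3** *For $b<\pi\mu$ and small enough $\eta$, almost surely $\Gamma$ carries a nonzero real stream $\sum c_\lambda\delta_\lambda$ with gap $b$, whose weights decay faster than any power. In particular,*

$$g(z)=\sum\frac{c_\lambda}{\lambda-z}=i\int_b^\infty\hat c(\omega)e^{i\omega z}d\omega\lesssim e^{-bv}.$$

## 4. HERGLOTZ FUNCTIONS WITH STATIONARY POLES

In this section $E$ is a Herglotz function with measure $\sum_{\Lambda}a_\lambda\delta_\lambda$, where $a_\lambda>0$. We ask when there is a Herglotz function $\tilde E$ with

$$\tilde E\ne E,\qquad\tilde E-E\lesssim e^{-\Omega v}.\tag{9}$$

The answer depends on the series

$$\sum_{\lambda\in\Lambda}\frac1{(1+\lambda^2)\,a_\lambda F'(\lambda)^2}.\tag{10}$$

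### 4.1. A Necessary Condition

Assume (9) with $\Omega\ge2\pi\mu$, and put $\Psi=F^2(\tilde E-E)$. Then $\Psi\lesssim M^2$, and $v\Psi$ is bounded on bounded sets.

Let $\tilde\nu$ be the measure of $\tilde E$. For a bounded interval $I$, the function

$$\Psi(z)-\int_I\frac{F(t)^2\,d\tilde\nu(t)}{t-z}$$

is analytic and real across the interior of $I$. Hence $\liminf_{z\to t}\operatorname{Im}\Psi(z)\ge0$ at every real $t$.

We now factor $\Psi$, as is done for generalized Nevanlinna functions [18]. For $\varepsilon>0$, the function $\Psi+i\varepsilon$ has argument in $(0,\pi)$ on a half-disc about each real point. Write its boundary argument as $\pi\xi_\varepsilon(t)$, and set

$$N_\varepsilon(z)=\exp\int\xi_\varepsilon(t)Q(t,z)\,dt,\qquad H_\varepsilon=(\Psi+i\varepsilon)/N_\varepsilon.$$

The function $N_\varepsilon$ is Herglotz, with $|N_\varepsilon(i)|=1$. On each half-disc, $\arg H_\varepsilon$ is bounded and has boundary value zero almost everywhere on the diameter. By reflection, $H_\varepsilon$ is entire and positive on $\mathbb R$.

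For $\varepsilon\le1$, the functions $v^2H_\varepsilon$ are uniformly bounded on bounded sets. Averaging $\log|H_\varepsilon|$ over discs shows that the $H_\varepsilon$ are too. Passing to a subsequence as $\varepsilon\to0$ gives

$$\Psi=HN,\tag{11}$$

where $N\not\equiv0$ is Herglotz and $H\not\equiv0$ is entire and nonnegative on $\mathbb R$.

Since $1/N\lesssim1$, we have $H\lesssim M^2$ in both half-planes. By Lemma 2, $H$ is a polynomial. Then $\Psi(iv)$ cannot decay exponentially, so (3) forces $\Omega=2\pi\mu$.

Take $\lambda\in\Lambda$ with $H(\lambda)\ne0$. As $v\to0$,

$$\Psi(\lambda+iv)/(iv)\to F'(\lambda)^2\,\big(a_\lambda-\tilde\nu(\{\lambda\})\big).$$

The mass of the Herglotz function $-1/N$ at $\lambda$ is $m_\lambda=\lim iv/N(\lambda+iv)\ge0$. Multiplying the two limits gives

$$H(\lambda)=m_\lambda F'(\lambda)^2\big(a_\lambda-\tilde\nu(\{\lambda\})\big)\le m_\lambda a_\lambda F'(\lambda)^2.$$

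Since $\sum m_\lambda/(1+\lambda^2)<\infty$, it follows that

$$\sum_\lambda\frac{H(\lambda)}{(1+\lambda^2)\,a_\lambda F'(\lambda)^2}<\infty.$$

So (10) converges. If $H$ is not constant, its degree is at least two, and even $\sum1/(a_\lambda F'(\lambda)^2)$ converges. If $H$ is constant, (11) has no zeros for $v>0$. We have proved

**Proposition 1** *Almost surely, (9) with $\Omega\ge2\pi\mu$ implies that $\Omega=2\pi\mu$ and that (10) converges. If moreover $\sum1/(a_\lambda F'(\lambda)^2)=\infty$, then $\tilde E(i)\ne E(i)$.*

### 4.2. A Construction

Suppose that there are real $\alpha$ and real $c_\lambda$, with the $c_\lambda$ not all zero, such that

$$\sum\frac{c_\lambda^2}{a_\lambda(1+\lambda^2)}<\infty,\qquad g(z)=\alpha+\sum c_\lambda Q(\lambda,z)\lesssim e^{-\Omega v/2}.\tag{12}$$

The second series converges by Cauchy–Schwarz. Put

$$S=\sum\frac{c_\lambda^2}{a_\lambda}Q(\lambda,z),\qquad \mathbf A=\begin{pmatrix}E&g\\ g&S\end{pmatrix},\qquad\tilde E=E-\frac{g^2}S.$$

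Each matrix $\begin{pmatrix}a_\lambda&c_\lambda\\ c_\lambda&c_\lambda^2/a_\lambda\end{pmatrix}$ is positive semidefinite, so $\operatorname{Im}\mathbf A\ge0$. For $\mathbf e=(1,-g/S)^{\mathsf T}$ we have $\tilde E=\mathbf e^*\mathbf A\mathbf e$. Hence $\tilde E$ is Herglotz. It is meromorphic and real on $\mathbb R$, and it satisfies (9) because $1/S\lesssim1$.

If $\Omega<2\pi\mu$ and $a_\lambda\ge c\,w_\lambda/(1+\lambda^2)$ for some $c>0$, Lemma 3 provides (12).

Now let $\Omega=2\pi\mu$ and suppose that (10) converges. Take $c_\lambda=-1/F'(\lambda)$ and $g_0=\sum c_\lambda Q(\lambda,z)$. Then $g_0\lesssim1$, $g_0(iv)=o(|v|)$, and $1/F-g_0$ is entire.

On $|z|=r$, the mean of $\log|F|$ is $2\mu r+o(r)$ by Jensen's formula. The mean of $\log^+|F|$ is at most $2\mu r+o(r)$ by (3). So the mean of $\log^+|1/F|$ is $o(r)$, and $1/F-g_0$ has zero exponential type. Being $o(|v|)$ on the imaginary axis, it is a real constant.

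Thus $g=1/F$ has the form required in (12), and $g(z)/(z+i)^2$ is bounded for $v\ge1$. Since $\log|g(iv)|/v\to-\pi\mu$, the Phragmén–Lindelöf principle gives $g\lesssim e^{-\pi\mu v}$. This yields

**Proposition 2** *Almost surely, (9) has a meromorphic Herglotz solution, real on $\mathbb R$, in each of these cases:*

1. *$\Omega=2\pi\mu$ and (10) converges.*
2. *$\Omega<2\pi\mu$ and $a_\lambda\ge c\,w_\lambda/(1+\lambda^2)$, for marks as in Section 3.3 and some $c>0$.*

## 5. SAMPLING THEOREMS

### 5.1. Stream of Positive Diracs

Put $E=\sum a_\lambda Q(\lambda,z)$ and $\Omega=\pi/T$. If another candidate $\tilde x$ has the same samples, then by Lemma 1 the function $\tilde E=E+\mathcal C\sigma$ is Herglotz and satisfies (9). Conversely, by (7), the measure of a meromorphic solution of (9) is another positive stream with the same samples.

Propositions 1 and 2 therefore apply, with $w_\lambda=a_\lambda$. The weights $1/(a_\lambda F'(\lambda)^2)$ are covariant, so their sum is infinite by Lemma 2. If $\tilde x$ also matches the single number $\langle x,k_i\rangle$, with $k_i$ the kernel (5) at $z=i$, then $\tilde E(i)=E(i)$. Hence we can state

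**Theorem 1** *Consider a stationary ergodic positive stream as in Definition 1, with $\rho=2\mu$. Almost surely:*

1. *If $T<1/\rho$, it is determined.*
2. *If $T=1/\rho$, it is determined if and only if (10) diverges. It is always determined once the complex sample $\langle x,k_i\rangle$ is added.*
3. *If $T>1/\rho$, it is not determined.*

*Whenever it is not determined, another positive stream of Diracs has the same samples.*

Stationarity is essential for the criterion. Add to $\sum_k\delta_k$ unit Diracs at the points $2^j+\varepsilon_j$. If $\varepsilon_j>0$ tends to zero fast enough, (10) diverges. Yet the lattice part can be shifted without changing any sample at $T=1/2$.

### 5.2. Bilevel Signals

Let $A$ and $B$ be the locators of the upward and downward transitions. Each set has density $\mu/2$, and $F=AB$. The function

$$E(z)=\exp\int x(t)Q(t,z)\,dt$$

has argument $Px\in(0,\pi)$, so it is Herglotz. Integrating over $[-r,r]$ and letting $r\to\infty$ gives $E=cB/A$, with $c$ real. Its poles are the upward transitions, and their masses satisfy

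$$a_\lambda A'(\lambda)^2=|c|\,|F'(\lambda)|.\tag{13}$$

Suppose that another candidate $\tilde x$ has the same samples. Then $\tilde E=Ee^{\mathcal C\sigma}$ has argument $P\tilde x\in[0,\pi]$. It is Herglotz, and it satisfies (9) by (6).

Conversely, let $\tilde E$ be a solution given by Proposition 2. It is not identically zero, since $1/E\lesssim1$. Put

$$D=\log\tilde E-\log E,\qquad f=\tilde E/E-1,$$

with arguments in $[0,\pi]$. Then $D\lesssim1$, $|\operatorname{Im}D|<\pi$ and $f\lesssim e^{-\Omega v}$. Where $|f|\le1/2$ we have $|D|\le2|f|$, and elsewhere $|D|\le2|f||D|$. So $D\lesssim e^{-\Omega v}$. By (7), the indicator of $\{t:\tilde E(t)<0\}$ is another bilevel signal with the same samples.

We now apply Section 4 to the upward transitions, for which the critical gap is $\pi\mu$. For $T>1/\mu$, use the marks $w_\lambda=a_\lambda/|E(\lambda+i)|$ and the bound $|E(\lambda+i)|\ge c'/(1+\lambda^2)$.

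For $T=1/\mu$, (13) shows that $x$ fails to be determined exactly when the upward part of (2) converges. Replacing $x$ by $1-x$ gives the same statement for the downward part. The additional sample is handled as before, since $1/|F'(\lambda)|$ is covariant. This proves

**Theorem 2** *Consider a stationary ergodic bilevel signal with $\rho=\mu$ transitions per unit of time. Almost surely:*

1. *If $T<1/\rho$, it is determined.*
2. *If $T=1/\rho$, it is determined if and only if (2) holds. It is always determined once the complex sample $\langle x,k_i\rangle$ is added.*
3. *If $T>1/\rho$, it is not determined.*

*Whenever it is not determined, another bilevel signal has the same samples.*

A determined signal can be reconstructed by convex feasibility. Choose any $x_n$ with values in $[0,1]$ that matches $y[-n],\dots,y[n]$. Every weak-* limit point matches all the samples and so equals $x$. Hence, on every bounded interval $I$,

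$$\int_I|x_n-x|=\int_I(x_n-x)(1-2x)\to0.$$

### 5.3. Which Signals Satisfy the Criterion

Following [19], call a process *number rigid* if, within some event of probability one, two realizations that agree outside a bounded interval have equally many events inside it.

By ergodicity, the series in (2) converges with probability zero or one. Suppose that it converges almost surely. By Lemma 2, we also have $\sum1/|F'(\lambda)|=\infty$ almost surely.

Take two realizations that have both properties and agree outside a bounded interval. If the second has more transitions, it has at least two more. The ratio of its locator to that of the first then grows at least like $|z|^2$. Its series $\sum1/|F'(\lambda)|$ therefore converges, which is a contradiction.

For positive streams the same argument works with one extra Dirac, since $F'$ is squared in (10). We conclude

**Corollary 1** *In Theorems 1 and 2, a process that is not number rigid is almost surely determined if and only if $T\le1/\rho$.*

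This covers the telegraph signal and compound Poisson streams with positive weights of finite mean. For both, the number of events in an interval remains random given the signal outside it.

**Example 2** *Jittered square wave.* Let the transitions be $\lambda_k=k+\xi_k+\theta$, upward for even $k$. Here the $\xi_k$ are i.i.d. and symmetric with $|\xi_k|\le1/4$, and $\theta$ is independent and uniform on $[0,2)$. With symmetric summation,

$$\log|F'(\lambda_k)|=\text{const}+\sum_{j\ne k}\log\Big(1+\frac{\xi_j-\xi_k}{j-k}\Big)=\sum_{j\ne k}\frac{\xi_j}{j-k}+O(1).$$

By Hoeffding's inequality and the Borel–Cantelli lemma, this is almost surely $O(\sqrt{\log|k|})$. The series in (2) converges, so the signal is not determined at $T=1$.

### 5.4. Stream of Unit Diracs

Here $\rho=\mu$, half the rate of Theorem 1. Let $T\le1/\mu$, and let a candidate $\tilde x$ have the same samples. Then $\sigma=\tilde x-x$ has gap $\pi\mu$.

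The function $-F'/F+\mathcal C\sigma$ has imaginary part $P\tilde x$. It therefore equals $-G'/G$, where $G$ is a real entire function whose zeros are the Diracs of $\tilde x$. Integrating gives, for $v>0$,

$$G=\gamma Fe^{D},\qquad D(z)=i\int_0^\infty\mathcal C\sigma(z+is)\,ds,$$

with $\gamma$ a nonzero complex constant.

For $v\ge1$ we have $Px(z+is)\le(1+s)Px(z)$. So (6) gives $|D|\le C_1e^{-\pi\mu v}Px(z)$, with $C_1$ depending only on $\mu$. Set

$$W(z)=M(z)\exp\big(2C_1Px(z^*)\big).$$

From $|e^D-1|\le|D|e^{|D|}$ we obtain

$$|G-\gamma F|\le CW\qquad(v\ge0).\tag{14}$$

For $0\le v\le1$, this follows from the case $v=1$, since $|F|$ and $|G|$ increase with $v$.

The function $W$ is covariant. Moreover $Px(z^*)=o(|z|)$. Indeed, the events with $|\lambda|\le2|z^*|$ contribute $o(|z|)$, because $x([k,k+1])=o(|k|)$, and the others contribute $O(1)$. So Lemma 2 applies to $W$.

Let $\mathcal G_\Lambda$ be the real vector space of all real entire $G$ that satisfy (14) for some $\gamma\in\mathbb C$ and some $C$. Since $W(iv)/|F(iv)|\to0$, the number $\gamma$ is unique and depends linearly on $G$. If $\gamma=0$, then $|G|\le CW$ in both half-planes, and $G$ is constant by Lemma 2. Hence $\dim\mathcal G_\Lambda\le3$.

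This dimension is invariant under translation, and it is measurable by the projection argument of Section 3.2. It is therefore almost surely constant.

Suppose now that $\Lambda$ is *deletion tolerant* [20]: every event of probability one almost surely contains $\Lambda\setminus\{\lambda\}$ for all $\lambda\in\Lambda$. The Poisson process has this property by Mecke's formula. Deleting $\lambda$ divides $F$ by a multiple of $z-\lambda$ and decreases $Px$. Therefore

$$(z-\lambda)\,\mathcal G_{\Lambda\setminus\{\lambda\}}\subset\mathcal G_\Lambda.$$

The two spaces have the same finite dimension, so they are equal. Thus every $G\in\mathcal G_\Lambda$ vanishes on all of $\Lambda$, and $\sigma\ge0$. A positive measure with a gap is zero, as one sees by testing it against the shifts of $\psi\ge0$.

Finally, let $T>1/\mu$, and take $g$ from Lemma 3 with $b=\pi/T$. For small $\varepsilon$, we have $|\varepsilon g|\le1/2$ outside the discs of radius $\eta/3$ about the poles $\lambda$ of $g$. By the argument principle, $1+\varepsilon g$ has exactly one zero $\tilde\lambda$ in each disc, and this zero is real by symmetry.

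The maximum principle, applied to $(z-\tilde\lambda)/((z-\lambda)(1+\varepsilon g))$ in each disc, gives $1/(1+\varepsilon g)\lesssim1$. Hence

$$-\varepsilon g'/(1+\varepsilon g)\lesssim e^{-bv}.$$

By (7), $\sum(\delta_{\tilde\lambda}-\delta_\lambda)$ has gap $b$, so moving each $\lambda$ to $\tilde\lambda$ changes no sample. Altogether we have

**Theorem 3** *Consider a stationary ergodic unit stream, with $\rho=\mu$. Almost surely:*

1. *If $T\le1/\rho$, every candidate with the same samples is the zero set of a function in one real vector space of dimension at most three. At most two real parameters are thus undetermined.*
2. *If $T\le1/\rho$ and the process is deletion tolerant, the stream is determined.*
3. *If $T>1/\rho$, it is not determined.*

*In particular, a Poisson process of rate $\mu$ is almost surely determined if and only if $T\le1/\mu$.*

Two parameters can be lost. For a randomly shifted integer lattice and $T=1$, every stream of period 2 with two unit Diracs per period has the same samples.

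## 6. CONCLUSION

For stationary ergodic bilevel signals and positive streams, one series decides whether sampling at exactly the rate of innovation succeeds. Failure requires number rigidity, and a single additional complex sample repairs it on the whole line. The Poisson process of [1] is determined at exactly its rate $\mu$.

By Section 3.1, all the uniqueness statements also hold for the sinc kernel whenever its samples converge. The statements of non-uniqueness are proved for the smooth kernel in (1). We have not treated noise, weights of both signs, or general piecewise polynomials.

## 7. REFERENCES

[1] M. Vetterli, P. Marziliano and T. Blu, "A sampling theorem for periodic piecewise polynomial signals," *Proc. ICASSP*, 2001.

[2] M. Vetterli, P. Marziliano and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.* 50, 2002.

[3] P. L. Dragotti, M. Vetterli and T. Blu, "Sampling moments and reconstructing signals of finite rate of innovation: Shannon meets Strang–Fix," *IEEE Trans. Signal Process.* 55, 2007.

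[4] K. Gedalyahu, R. Tur and Y. C. Eldar, "Multichannel sampling of pulse streams at the rate of innovation," arXiv:1004.5070.

[5] G. Ramesh, E. Atallah and Q. Sun, "Recovery of bilevel causal signals with finite rate of innovation using positive sampling kernels," arXiv:1304.7025.

[6] B. F. Logan, *Properties of High-Pass Signals*, thesis, Columbia University, 1965.

[7] A. Eremenko and D. Novikov, "Oscillation of Fourier integrals with a spectral gap," *J. Math. Pures Appl.* 83, 2004.

[8] M. Mitkovski and A. Poltoratski, "Determinacy for measures," arXiv:1406.0025.

[9] M. Mitkovski and A. Poltoratski, "Pólya sequences, Toeplitz kernels and gap theorems," *Adv. Math.* 224, 2010.

[10] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, AMS, 1980.

[11] I. Ostrovskii and A. Ulanovskii, "On sign changes of tempered distributions having a spectral gap at the origin," *C. R. Math.* 336, 2003.

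[12] S. Ghosh, "Determinantal processes and completeness of random exponentials: the critical case," *Probab. Theory Related Fields* 163, 2015.

[13] A. I. Bufetov, "Stochastic Euler products in the Paley–Wiener space," arXiv:2611.01347.

[14] A. Borichev and M. Sodin, "The Hamburger moment problem and weighted polynomial approximation on discrete subsets of the real line," *J. Anal. Math.* 76, 1998.

[15] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*, AMS, 1977.

[16] B. F. Logan, "Click modulation," *AT&T Bell Lab. Tech. J.* 63, 1984.

[17] M. Cotlar, "A unified theory of Hilbert transforms and ergodic theorems," *Rev. Mat. Cuyana* 1, 1955.

[18] A. Dijksma, H. Langer, A. Luger and Yu. Shondin, "A factorization result for generalized Nevanlinna functions of the class $N_\kappa$," *Integral Equations Operator Theory* 36, 2000.

[19] S. Ghosh and Y. Peres, "Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues," *Duke Math. J.* 166, 2017.

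[20] A. E. Holroyd and T. Soo, "Insertion and deletion tolerance of point processes," *Electron. J. Probab.* 18, 2013.
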